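# A short proof and a correction of a convergence theorem for relaxed inertial algorithms with Bregman divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the strong convergence theorem of Jolaoso, Sunthrayuth, Cholamjiak and Cho for two Halpern-type relaxed inertial algorithms for pseudomonotone variational inequalities in a real Hilbert space. A one-dimensional example shows that the theorem is false as stated. Under its original assumptions, we prove that a generated sequence has the asserted limit if and only if it has a certain weak cluster point property. This property always holds under one additional continuity condition linking the mapping $A$ with the Bregman function $f$. It suffices, for instance, that either $A$ or $\nabla f$ be Lipschitz continuous on bounded sets. The proof treats both algorithms at once by reading the Halpern step as a penalty method. It needs no preliminary bound on the iterates, no Maingé-type lemma and no vanishing of the inertial term.

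**Keywords:** Bregman divergence; Halpern iteration; Strong convergence; Variational inequality problem; Armijo line search

**Mathematics Subject Classification:** 47J20, 47J25, 65K15.

## 1 Introduction

The variational inequality problem goes back to Hartman and Stampacchia [9]. Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and a mapping $A:H\to H$, it asks for a point $p\in C$ with
$$\langle Ap,x-p\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$
We write $S=\mathrm{VI}(C,A)$ for the set of such points.

Korpelevich's extragradient method [11] solves (1.1) with two projections onto $C$ per iteration. The *subgradient extragradient method* of Censor et al. [3] and the method of Tseng [17] need only one. In infinite dimensions, these methods are combined with a device such as Halpern's iteration [8] to obtain strong convergence (see Kraikaew and Saejung [12]).

In 2022, Jolaoso et al. [10] gave Halpern-type versions of both methods. Their algorithms use the Bregman divergence of a function $f$, an Armijo line search and the relaxed inertial term of Chbani and Riahi [4]. Their main result, Theorem 3.7, and its companion, Theorem 3.10, assert strong convergence to the Bregman projection of $x_1$ onto $S$ for a uniformly continuous pseudomonotone mapping, under the assumptions recalled in Section 3.

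The argument in [10] follows the usual pattern for such theorems (compare [1, 12]). It first bounds the iterates and then separates two cases by Maingé's lemma [13]. In each case it shows that consecutive iterates approach each other, and in the first case it also invokes a lemma on two-step recursions from [4]. Proofs of this kind are often shortened by the lemma of Saejung and Yotkaew [16], which moves the case distinction into a statement about real sequences.

There is also a gap in [10]. At its formula (3.8), and again after its formula (3.14), uniform continuity of $\nabla f$ is used to infer
$$\frac{\|u_k-w_k\|}{t_k}\to0\quad\Longrightarrow\quad\frac{\|\nabla f(u_k)-\nabla f(w_k)\|}{t_k}\to0,$$
where $t_k\to0$. The inference is valid if $\nabla f$ is Lipschitz continuous on bounded sets, but uniform continuity is not enough. The closest earlier treatment of this difficulty is due to Dang and Lan [7, Section 5]. For a related line search in $\mathbb R^m$, they give sufficient conditions that include Lipschitz continuity of $\nabla f$ or local Lipschitz continuity of $A$.

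Our contributions are the following.

(1) We show that **Theorems 3.7 and 3.10 of [10] are false as stated** (Example 4.1). They therefore cannot be proved without some correction.

(2) Under the original assumptions alone, we prove that a generated sequence has the asserted limit exactly when it has property (W) of Section 3. Thus the proof covers every sequence for which the conclusion of [10] is true.

(3) We prove (W), and hence convergence, under the additional condition (R) of Section 3. This condition holds if $A$ or $\nabla f$ is Lipschitz continuous on bounded sets. It also holds if both are Hölder continuous on bounded sets with exponents whose sum exceeds $1$. In Example 4.1 the sum equals $1$.

(4) The proof is the same for both algorithms, and it dispenses with all the steps of the usual pattern listed above. The inertial parameters only have to lie in an interval $[0,\theta]$ with $\theta<1$.

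The idea is to keep the negative terms in an exact identity for the Halpern step. They form a penalized value for the problem of minimizing $D_f(\cdot,x_1)$ over $S$. Along a subsequence, an upper bound on this one quantity gives both weak compactness and vanishing residuals.

Several ingredients are known. Lemma 3.5 is the standard extragradient estimate (compare [14] and [10, Lemmas 3.6 and 3.9]). The perturbation at the end of the proof of Lemma 3.3 follows Vuong [18] and is also used in [10]. The last step of the main proof adapts the usual proof of Xu's lemma [19]. Moving a residual divided by $\alpha_n$ into the error term of a recursion is a device that we recall from the Hilbert space literature on Halpern-type methods, although we cannot name its first source. All these steps are proved in full below.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. Let $f:H\to\mathbb R$ be $\sigma$-strongly convex, and let it be bounded and uniformly Fréchet differentiable on bounded sets. For a convex function, the last two properties imply that $\nabla f$ is uniformly continuous on bounded sets [15]. A mapping that is uniformly continuous on a ball is bounded there, as one sees by cutting each radius into a fixed number of short segments.

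The *Bregman divergence* of $f$ is
$$D(x,y)=D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
It is convex and continuous in $x$, and strong convexity gives
$$D(x,y)\ge\frac\sigma2\|x-y\|^2. \tag{2.1}$$
The gradient $\nabla f$ is a bijection of $H$ whose inverse is $\nabla f^*$, where $f^*$ is the conjugate of $f$.

For a nonempty closed convex set $K$, the *Bregman projection* $\Pi_K^f(y)$ is the unique minimizer of $D(\cdot,y)$ on $K$. By the first-order optimality condition, $w=\Pi^f_K\nabla f^*(\zeta)$ if and only if
$$w\in K\quad\text{and}\quad\langle\zeta-\nabla f(w),x-w\rangle\le0,\quad\forall x\in K. \tag{2.2}$$
In that case, for a fixed $x\in K$,
$$\sigma\|w-x\|^2\le\langle\nabla f(w)-\nabla f(x),w-x\rangle\le\langle\zeta-\nabla f(x),w-x\rangle .$$
Hence $\Pi_K^f\nabla f^*$ maps bounded sets to bounded sets.

Expanding the definition of $D$ gives the *three-point identity* [5]:
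$$D(p,w)+D(w,a)-D(p,a)=\langle\nabla f(a)-\nabla f(w),p-w\rangle. \tag{2.3}$$
Suppose that $\nabla f(w)=(1-t)\nabla f(a)+t\nabla f(b)$ with $t\in[0,1]$. If we average (2.3) for $a$ and for $b$ with weights $1-t$ and $t$, the right-hand sides cancel. This gives the familiar *averaging identity* (compare [2]):
$$D(p,w)=(1-t)\big[D(p,a)-D(w,a)\big]+t\big[D(p,b)-D(w,b)\big]. \tag{2.4}$$

**Definition 2.1.** A mapping $A:H\to H$ is *pseudomonotone* if, for all $x,y\in H$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

**Lemma 2.2.** (Minty's lemma; see [6]) *If $C$ is closed and convex and $A$ is continuous and pseudomonotone, then*
$$S=\{v\in C:\langle Ax,x-v\rangle\ge0,\ \forall x\in C\}.$$
*In particular, $S$ is closed and convex.*

*Proof.* Pseudomonotonicity gives the inclusion $\subset$. For the converse, apply the inequality at $v+t(x-v)$, divide by $t$ and let $t\downarrow0$. □

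## 3 The algorithms and their convergence

We work with the assumptions of [10].

**Assumption A1.** $C$ is a closed convex subset of the real Hilbert space $H$.

**Assumption A2.** $f:H\to\mathbb R$ is a $\sigma$-strongly convex Legendre function, bounded and uniformly Fréchet differentiable on bounded sets.

**Assumption A3.** $A:H\to H$ is pseudomonotone and uniformly continuous. Moreover, $Aq=0$ whenever $q_k\rightharpoonup q$ and $\liminf_k\|Aq_k\|=0$.

**Assumption A4.** $S\ne\emptyset$.

**Assumption A5.** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

The next condition does not appear in [10]. We assume it only where we say so.

**Condition (R).** For all bounded sequences $\{u_k\}$, $\{w_k\}$ with $0<\|u_k-w_k\|\to0$,
$$\frac{\|Au_k-Aw_k\|\,\|\nabla f(u_k)-\nabla f(w_k)\|}{\|u_k-w_k\|}\to0 .$$

**Remark 3.1.** Under A2 and A3, both factors in the numerator tend to zero. Hence (R) holds in each of the following situations:

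(1) $\nabla f$ is Lipschitz continuous on bounded sets, with no further condition on $A$;

(2) $A$ is Lipschitz continuous on bounded sets, with no further condition on $f$;

(3) $A$ and $\nabla f$ are Hölder continuous on bounded sets, with exponents whose sum exceeds $1$.

Fix $\mu\in(0,\sigma)$. For $u\in H$ and $t>0$, put
$$Y(u,t)=\Pi_C^f\nabla f^*(\nabla f(u)-tAu).$$
We call $t$ *accepted* at $u$ if $w=Y(u,t)$ satisfies
$$t\|Au-Aw\|\le\mu\|u-w\|, \tag{3.1}$$
and *rejected* otherwise. The two algorithms differ only in Step 2, so we state them together.

---

**Algorithms 1 and 2** ([10])

**Step 0.** Fix $\theta\in[0,1)$, $\gamma>0$, $l\in(0,1)$ and $x_0,x_1\in H$. Set $n=1$.

**Step 1.** Choose $\theta_n\in[0,\theta]$ and put
$$u_n=\nabla f^*\big((1-\theta_n)\nabla f(x_n)+\theta_n\nabla f(x_{n-1})\big).$$
Let $\lambda_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ that is accepted at $u_n$, and put $y_n=Y(u_n,\lambda_n)$.

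**Step 2.** In Algorithm 1, put $z_n=\Pi^f_{T_n}\nabla f^*(\nabla f(u_n)-\lambda_nAy_n)$, where
$$T_n=\{x\in H:\langle\nabla f(u_n)-\lambda_nAu_n-\nabla f(y_n),x-y_n\rangle\le0\}.$$
In Algorithm 2, put $z_n=\nabla f^*\big(\nabla f(y_n)-\lambda_n(Ay_n-Au_n)\big)$.

**Step 3.** Put
$$x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(x_1)+(1-\alpha_n)\nabla f(z_n)\big).$$
Increase $n$ by one and return to Step 1.

---

**Remark 3.2.** In [10] it is also required that $\theta\le1/2$ and $\theta_n\|\nabla f(x_{n-1})-\nabla f(x_n)\|\le\xi_n$, where $\xi_n/\alpha_n\to0$. In addition, the iteration is stopped if $u_n=y_n$ or $Ay_n=0$, in which case $y_n\in S$. We need neither these restrictions nor the stopping test. Every infinite sequence generated by Algorithm 1 or 2 of [10] is therefore covered here.

A *run* is an execution of either algorithm in which every line search terminates. We consider the following property of a run.

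**Property (W).** If $u_{n_k}\rightharpoonup v$ and $u_{n_k}-y_{n_k}\to0$ along a subsequence, then $v\in S$.

Both the termination of the line search and property (W) will follow from one lemma.

**Lemma 3.3.** *Let A1–A3 hold, and let $u_k\rightharpoonup v$, $t_k>0$ and $w_k=Y(u_k,t_k)$. Then $v\in S$ under either of the following hypotheses:*

(a) *$\inf_k t_k>0$ and $u_k-w_k\to0$;*

(b) *condition (R) holds, $t_k\to0$, and each $t_k$ is rejected at $u_k$.*

*Proof.* Under either hypothesis, the sequences $\{u_k\}$, $\{w_k\}$, $\{Au_k\}$ and $\{Aw_k\}$ are bounded, by the facts in Section 2. We claim that
$$u_k-w_k\to0\quad\text{and}\quad\frac{\nabla f(u_k)-\nabla f(w_k)}{t_k}\to0. \tag{3.2}$$
Under (a), this follows from the uniform continuity of $\nabla f$ on bounded sets. Under (b), we have
$$\mu\|u_k-w_k\|<t_k\|Au_k-Aw_k\|\to0 .$$
The strict inequality forces $u_k\ne w_k$, and together with (R) it gives
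$$\frac{\|\nabla f(u_k)-\nabla f(w_k)\|}{t_k}\le\frac{\|Au_k-Aw_k\|\,\|\nabla f(u_k)-\nabla f(w_k)\|}{\mu\|u_k-w_k\|}\to0 .$$
This proves (3.2). In particular $w_k\rightharpoonup v$, so $v\in C$.

If $Av=0$, then $v\in S$. Otherwise $\liminf_k\|Au_k\|>0$ by A3. Fix $x\in C$. By (2.2),
$$\langle Au_k,u_k-x\rangle\le\langle Au_k,u_k-w_k\rangle+\Big\langle\frac{\nabla f(u_k)-\nabla f(w_k)}{t_k},w_k-x\Big\rangle=:\varepsilon_k ,$$
and $\varepsilon_k\to0$ by (3.2). For large $k$, put $q_k=x+\varepsilon_kAu_k/\|Au_k\|^2$. Then $q_k\to x$ and $\langle Au_k,q_k-u_k\rangle\ge0$. Pseudomonotonicity gives $\langle Aq_k,q_k-u_k\rangle\ge0$. Since $Aq_k\to Ax$ and $q_k-u_k\rightharpoonup x-v$, we obtain $\langle Ax,x-v\rangle\ge0$. Hence $v\in S$ by Lemma 2.2. □

**Lemma 3.4.** *Let A1–A3 and (R) hold. Then the line search terminates at every $u\in H$, and every run has property (W).*

*Proof.* If every $\gamma l^k$ were rejected at $u$, Lemma 3.3(b) with $u_k=u$ would give $u\in S$. But then $Y(u,\gamma)=u$ by (2.2), so $\gamma$ is accepted, a contradiction.

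For (W), pass to a further subsequence along which $\lambda_{n_k}\in(0,\gamma]$ converges. If the limit is positive, apply Lemma 3.3(a) with $t_k=\lambda_{n_k}$. If it is zero, then $t_k=\lambda_{n_k}/l$ is rejected at $u_{n_k}$ for large $k$, and Lemma 3.3(b) applies. □

**Lemma 3.5.** *Let A1–A4 hold and put $\kappa=1-\mu/\sigma>0$. In either algorithm,*
$$D(p,z_n)\le D(p,u_n)-\kappa\big[D(y_n,u_n)+D(z_n,y_n)\big],\quad\forall p\in S .$$

*Proof.* Drop the index $n$ and put
$$\nu=\nabla f(u)-\lambda Au-\nabla f(y),\qquad\eta=\nabla f(u)-\lambda Ay-\nabla f(z).$$
Adding (2.3) for the triples $(p,z,u)$ and $(z,y,u)$ gives
$$\begin{aligned}
&D(p,z)-D(p,u)+D(y,u)+D(z,y)\\
&\qquad=\big[\langle\eta,p-z\rangle+\langle\nu,z-y\rangle\big]+\lambda\langle Ay,p-y\rangle+\lambda\langle Au-Ay,z-y\rangle .
\end{aligned}$$
By (2.2), $\langle\nu,p-y\rangle\le0$, that is, $p\in T$. In Algorithm 1, both terms in the bracket are nonpositive: the first by (2.2) with $K=T$, and the second because $z\in T$. In Algorithm 2 we have $\eta=\nu$, so the bracket equals $\langle\nu,p-y\rangle\le0$.

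Next, $\langle Ay,p-y\rangle\le0$ by Lemma 2.2. By (3.1) and (2.1), the last term is at most
$$\mu\|u-y\|\,\|z-y\|\le\frac\mu\sigma\big[D(y,u)+D(z,y)\big]. \qquad\square$$

We now prove the corrected form of Theorems 3.7 and 3.10 of [10].

**Theorem 3.6.** *Let A1–A5 hold and put $p=\Pi_S^f(x_1)$. For each of Algorithms 1 and 2, the following statements are true.*

(1) *A run satisfies $x_n\to p$ if and only if it has property (W). In particular, $x_n\to p$ whenever $\inf_n\lambda_n>0$.*

(2) *If (R) holds, then every line search terminates and $x_n\to p$.*

*Proof.* The point $p$ is well defined by A4 and Lemma 2.2. In view of Lemma 3.3(a) and Lemma 3.4, only the equivalence in (1) needs proof. Put
$$a_n=D(p,x_n),\qquad d=D(p,x_1)=\min_{v\in S}D(v,x_1).$$
By (2.4),
$$D(p,u_n)\le(1-\theta_n)a_n+\theta_na_{n-1}. \tag{3.3}$$
If $x_n\to p$, then $a_n\to0$. Hence $u_n\to p\in S$ by (3.3) and (2.1), and (W) holds.

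Conversely, assume (W). Define the residual and the penalized value by
$$r_n=\kappa\big[D(y_n,u_n)+D(z_n,y_n)\big]+D(x_{n+1},z_n),\qquad
\Phi_n=D(x_{n+1},x_1)+\frac{1-\alpha_n}{\alpha_n}\,r_n .$$
The identity (2.4) and Lemma 3.5 give
$$\begin{aligned}
a_{n+1}&=(1-\alpha_n)\big[D(p,z_n)-D(x_{n+1},z_n)\big]+\alpha_n\big[d-D(x_{n+1},x_1)\big]\\
&\le(1-\alpha_n)D(p,u_n)+\alpha_n(d-\Phi_n).
\end{aligned} \tag{3.4}$$

*We first show that $\liminf_n\Phi_n\ge d$.* Otherwise, $\Phi_{n_k}\le c<d$ along a subsequence. The points $x_{n_k+1}$ then lie in the bounded closed convex set
$$B=\{x\in H:D(x,x_1)\le c\},$$
so we may assume that $x_{n_k+1}\rightharpoonup v\in B$. Also $r_{n_k}\le c\,\alpha_{n_k}/(1-\alpha_{n_k})\to0$. By (2.1), the differences $u_{n_k}-y_{n_k}$, $y_{n_k}-z_{n_k}$ and $z_{n_k}-x_{n_k+1}$ all tend to zero. Thus $u_{n_k}\rightharpoonup v$, and (W) gives $v\in S$. This contradicts $D(v,x_1)\le c<d$.

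*We now show that $a_n\to0$.* Fix $\varepsilon>0$ and put
$$e_n=\max\{0,\ a_n-\varepsilon,\ (1-\theta)a_n+\theta a_{n-1}-\varepsilon\}.$$
The right-hand side of (3.3) is affine in $\theta_n\in[0,\theta]$, so $D(p,u_n)-\varepsilon\le e_n$. For all large $n$ we have $d-\Phi_n\le\varepsilon$, and (3.4) gives
$$a_{n+1}-\varepsilon\le(1-\alpha_n)e_n .$$
Since also $a_n-\varepsilon\le e_n$, each of the three entries defining $e_{n+1}$ is at most $(1-\theta)(1-\alpha_n)e_n+\theta e_n$. Therefore, for all large $n$,
$$e_{n+1}\le\big(1-(1-\theta)\alpha_n\big)e_n .$$
As $\sum_n\alpha_n=\infty$, it follows that $e_n\to0$, and so $\limsup_na_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $a_n\to0$, and $x_n\to p$ by (2.1). □

## 4 A counterexample

In this section, we show that (R) cannot be deleted from Theorem 3.6(2), even for a monotone mapping on the real line and even when every line search terminates.

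**Example 4.1.** Write $s_\rho(x)=\operatorname{sgn}(x)|x|^\rho$. Fix $\beta\in(0,1)$, let $H=C=\mathbb R$, and put
$$f(x)=\frac{x^2}2+\frac{|x|^{1+\beta}}{1+\beta},\qquad Ax=s_{1-\beta}(x)-1 .$$
The function $f$ is $1$-strongly convex, and $f'(x)=x+s_\beta(x)$ is uniformly continuous. The mapping $A$ is increasing and uniformly continuous, and the last part of A3 follows from continuity because $H=\mathbb R$. Hence A1–A4 hold with $\sigma=1$ and $S=\{1\}$.

Take any $\mu\in(0,1)$ and any admissible choice of the other parameters, in particular any choice allowed in [10]. Choose $\delta>0$ with $\mu(1+\delta^{1-\beta})\le1$ and put $I=[-\delta,0)$, so that $\mu|Au|\le1$ for $u\in I$. For instance, one may take $\beta=\mu=1/2$ and $\delta=1$.

*If $x_0,x_1\in I$, then in both algorithms every line search terminates, the stopping test of [10] is never met, and $x_n\in I$ for all $n$. In particular, $\{x_n\}$ does not converge to the unique solution $1$.*

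*Proof.* Suppose that $x_{n-1},x_n\in I$. Since $f'$ is strictly increasing, $u=u_n$ lies between these two points, so $u\in I$. The trial point $w=Y(u,t)$ is determined by
$$f'(w)=f'(u)+t|Au| .$$
Thus $w>u$, and $w\to u$ as $t\downarrow0$. Since $A$ is Lipschitz continuous near $u\ne0$, all small $t$ are accepted, and the line search terminates. Write $\lambda=\lambda_n$ and $y=y_n$.

Suppose that $y\ge0$. For $0<\rho<1$ we then have
$$s_\rho(y)-s_\rho(u)=y^\rho+|u|^\rho\ge(y-u)^\rho .$$
Hence $f'(y)-f'(u)>(y-u)^\beta$ and $Ay-Au\ge(y-u)^{1-\beta}$. Using (3.1), we obtain
$$y-u<\big(f'(y)-f'(u)\big)(Ay-Au)=\lambda|Au|\,|Ay-Au|\le\mu|Au|\,(y-u)\le y-u, \tag{4.1}$$
which is impossible. So $u<y<0$ and $Au<Ay<-1$, and the stopping test is not met.

Since $f'(y)=f'(u)-\lambda Au$, we have $T_n=\mathbb R$, and both algorithms give
$$f'(z_n)=f'(u)-\lambda Ay .$$
Therefore $f'(u)<f'(z_n)<f'(y)$, so $z_n\in I$. Finally, $x_{n+1}$ lies between $x_1$ and $z_n$, so $x_{n+1}\in I$. The assertion follows by induction. □

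**Remark 4.2.** (1) The example disproves Theorems 3.7 and 3.10 of [10]. By Theorem 3.6(1), it also disproves Lemma 3.5 of [10], which asserts (W) under A1–A4 alone.

(2) At $u=0$, every trial point is positive, and the computation (4.1) shows that no step size is accepted. So the termination of the line search, asserted in [10, Lemma 3.3], can fail as well.

(3) On bounded sets, $f'$ and $A$ are Hölder continuous with exponents $\beta$ and $1-\beta$. Hence the threshold $1$ in Remark 3.1(3) is sharp.

## 5 Conclusions

We have shown that the strong convergence theorem of [10] fails under its stated assumptions, because the line search can prevent the iterates from crossing a point where both $A$ and $\nabla f$ are irregular. Under those assumptions, its conclusion holds exactly for the runs with property (W). Under the additional condition (R), both algorithms are well defined and always converge strongly to $\Pi^f_S(x_1)$, for any inertial parameters in $[0,\theta]$ with $\theta<1$. The passage from (W) to strong convergence uses only the extragradient estimate, the averaging identity, one weak compactness argument and a scalar contraction.
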